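# ON THE LIMITING FORM OF THE ERROR IN ESTIMATING AN ISOTONE DENSITY OF SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $\Omega=(0,1)^d$, $d\ge2$, carry Lebesgue measure $\mu$ and the coordinatewise ordering. Its upper sets form a σ-lattice $\mathcal L$, and the $\mathcal L$-measurable functions are the isotone ones. Robertson [20] constructed the maximum likelihood estimate $\hat f_n$ of a density $f$ which is measurable with respect to such a σ-lattice. For $d=2$ and bounded $f$ he proved that it is consistent at points of continuity.

We find the leading term of the error $\hat f_n-f$ in the two situations described in the examples below. In both, the leading term is not random. It is governed by the geometric mean
$$\sigma(p)=(p_1p_2\cdots p_d)^{1/d}.$$

DEFINITION 1.1. Let $G\subset\Omega$ be a box, that is, a product of open intervals, and let $f$ be continuous on $G$. If $L$ is an upper subset of $G$ with inner unit normal $\nu$, and $\varphi$ is isotone and Lipschitz on $G$, put
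$$S_f(L)=\int_{G\cap\partial L}f^{1-1/d}\sigma(\nu)\,d\mathcal H^{d-1},\qquad \Phi(\varphi)=\int_G f^{1-1/d}\sigma(\nabla\varphi)\,d\mu .$$
We write $S$ for $S_f$ when $G=\Omega$ and $f\equiv1$.

Two normalizing sequences $r_n$ and $\rho_n$, depending only on $d$, are defined in (3.5). For $d\ge3$ both are asymptotic to $c_dn^{-1/d}$, where $0<c_d<\infty$. For $d=2$ both have exact order $n^{-1/2}(\log n)^{3/4}$.

EXAMPLE 1.1. Suppose $f$ is Lipschitz, and that $f$ and its partial derivatives are bounded below by a positive constant. We show that
$$\frac1{\rho_n}\int\psi\,(\hat f_n-f)\,d\mu\ \longrightarrow\ \frac1d\int f^{1-1/d}\sigma(\nabla f)\sum_{i=1}^d\frac{\partial_i\psi}{\partial_if}\,d\mu$$
in probability, uniformly over all $\psi$ with Lipschitz constant at most one. In particular the estimated distribution function is not $n^{1/2}$-consistent. The logarithm of the likelihood ratio of $\hat f_n$ to $f$, divided by $n\rho_n$, tends to $\int(\partial_1f\cdots\partial_df/f)^{1/d}d\mu$.

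EXAMPLE 1.2. Suppose $f\equiv1$. We show that $(\hat f_n-1)/r_n$ converges in probability to a fixed function $u$, in $L_q$ for $1\le q<d$ and at every point of continuity of $u$. For almost every $t$ the set $[u>t]$ maximizes $S(L)-t\mu(L)$. In Robertson's case $d=2$,
$$u(x_1,x_2)=\frac{x_1+x_2-1}{2\sqrt{x_1(1-x_1)\,x_2(1-x_2)}}.\tag{1.1}$$
The same limit, rescaled, appears whenever $f$ is bounded and isotone and a set $[f=\beta]$, $\beta>0$, is a box.

The behavior for $d=1$ is quite different. There the error has a random limit, both where $f$ is strictly monotone (Prakasa Rao [18]) and where it is flat (Groeneboom and Pyke [11], Carolan and Dykstra [4]). The estimated distribution function is at least as accurate as the empirical one (Marshall [16]; see also Kiefer and Wolfowitz [14]).

For $d\ge2$, Polonik [17] studied the estimate through its level sets, Gao and Wellner [10] bounded its Hellinger error, and Biau and Devroye [1] found the minimax $L_1$ rate. For the corresponding least squares estimate, Chatterjee, Guntuboyina and Sen [5] and Han, Wang, Chatterjee and Samworth [12] bounded the squared error, up to logarithmic factors, by $n^{-1/d}$ in general and by $(k/n)^{2/d}$ for functions constant on $k$ boxes. Han and Zhang [13] obtained limit distributions for a different estimate, formed from averages over boxes. We know of no published identification of the limiting error of $\hat f_n$ itself.

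Our method is to show that the sample confers a surface tension on the boundaries of upper sets. Defining such a quantity by subadditivity and patching together local optimizers is the method of stochastic homogenization [6]. Invariance under diagonal maps forces the tension to be a multiple of $\sigma$, as it does for longest chains [3], [7]. The orders of magnitude come from work on lower layers and on matchings [9], [15], [19], [21].

Section 2 contains preliminaries. The tension is constructed in Section 3 and applied to the empirical measure in Section 4. Sections 5 and 6 contain the limit theorems, and the last section notes what they leave open.

Throughout, $P$ and $\hat P_n$ are the measures with densities $f$ and $\hat f_n$, $P_n$ is the empirical measure of independent observations $X_1,\dots,X_n$ from $P$, and $W_n=P_n-P$. We also write $|A|$ for Lebesgue measure. Constants $C$ do not depend on $n$. "With high probability" means on events whose probabilities tend to one.

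**2. The estimate and the boundaries of upper sets.** By [20], Section 3, with probability one $\hat f_n$ exists and takes finitely many values. Put $\hat L_t=[\hat f_n>t]$.

LEMMA 2.1. *For every $L\in\mathcal L$ we have $P_n(L)\le\hat P_n(L)$, with equality if $L=\hat L_t$. Consequently $P_n\varphi\le\hat P_n\varphi$ for bounded isotone $\varphi$, and*
$$(P_n-t\mu)(L)\le(\hat P_n-t\mu)(L)\le\int(\hat f_n-t)_+\,d\mu=(P_n-t\mu)(\hat L_t).\tag{2.1}$$

PROOF. The estimate maximizes $P_n\log g-\int g\,d\mu$ over non-negative isotone $g$. Take $g=\hat f_n(1+\epsilon I_L)$ and differentiate at $\epsilon=0$. This $g$ is isotone for $\epsilon>0$, and also for small negative $\epsilon$ if $L=\hat L_t$. ∎

We shall use the coordinates
$$s=x_1+\dots+x_d,\qquad y=d^{-1/(d-1)}(x_1-x_d,\dots,x_{d-1}-x_d).$$
The map $x\mapsto(y,s)$ preserves volume, and
$$x\le x'\quad\text{implies}\quad |y'-y|_\infty\le s'-s.\tag{2.2}$$
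Call a function $h$ on $\mathbb R^{d-1}$ *admissible* if $s-h(y)$ is an isotone function of $x$. Admissible functions have a common Lipschitz constant. The gradient $p_h(y)$ of $s-h(y)$ with respect to $x$ is a one-to-one affine function of $\nabla h(y)$. It lies in the simplex $\mathcal K=\{p\ge0:\sum p_i=d\}$, on which $\sigma\le1$.

If $L$ is an upper subset of a box $G\subset\Omega$, there is an admissible $h$ with $0\le h\le d$ and
$$G\cap[s>h]\subset L\subset[s\ge h].$$
Indeed, take the lower boundary of the upper set of $\mathbb R^d$ generated by $L\cup[s>d]$. By the coarea formula,
$$S_f(L)=\int (f^{1-1/d}I_G)(y,h(y))\,\sigma(p_h(y))\,dy.\tag{2.3}$$
Two upper subsets of $G$ which agree almost everywhere have the same boundary in $G$, and so the same value of $S_f$.

Fix a cube in $\mathbb R^{d-1}$ containing $y(\overline\Omega)$. In the supremum norm on this cube, the admissible functions with values in $[0,d]$ form a compact set. By the classical entropy bound for Lipschitz functions, for $w\le1$ this set has a $w$-net with at most $\exp(Cw^{1-d})$ members.

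**3. The excess of a Poisson process in a thin layer.** Let $\Pi$ be a Poisson process on $\mathbb R^d$ with integrable intensity $g$, let $Z=\Pi-g\,d\mu$, and put
$$D(g)=E\sup_LZ(L),$$
where $L$ runs over the upper sets of $\mathbb R^d$. The supremum is attained by the upper set generated by some of the points of $\Pi$. We write $D(A)$ for $D(I_A)$. Two sets are *incomparable* if no point of one is comparable with a point of the other.

LEMMA 3.1. *We have $D(g)\le D(g+g')\le D(g)+D(g')$. The second inequality is an equality if $g$ and $g'$ are carried by incomparable sets. Moreover, $D$ is unchanged when the intensity measure is transported by a translation or a positive diagonal matrix.*

PROOF. Superpose independent processes. If $L$ is optimal for the first, then $EZ'(L)=0$, which gives the first inequality. The second is clear. For equality, take the union of the two optimal generated sets. The last assertion holds because these maps preserve the ordering. ∎

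We use the following known facts (see Wu [22], in particular Proposition 3.1). Suppose that adding a point to $\Pi$ changes a random variable $Y$ by at most one, and only if the point falls in a fixed set of intensity measure at most $v$. Then $\operatorname{Var}Y\le v$, and
$$\Pr[Y-EY>z]\le\exp\{-\tfrac z2\log(1+z/v)\}.$$
For $N$ such variables it follows that
$$E\max_j(Y_j-EY_j)_+\le C\{(v\log 2N)^{1/2}+\log 2N\}.\tag{3.1}$$

Let $T(\ell,\theta)=\{y\in[0,\ell)^{d-1},\ 0<s\le\theta\}$, and define
$$\tau(\theta)=\inf_{\ell>0}\ \ell^{1-d}D(T(\ell,\theta)).$$

LEMMA 3.2. *The function $\tau$ is positive and non-decreasing, and*
$$\tau(\theta)\ell^{d-1}\le D(T(\ell,\theta))\le\tau(\theta)(\ell+\theta)^{d-1}.\tag{3.2}$$
*As $\theta\to\infty$, $\tau(\theta)$ has a finite limit $c_d$ if $d\ge3$, and has exact order $(\log\theta)^{3/4}$ if $d=2$.*

PROOF. The set $T(k\ell',\theta)$ is a union of $k^{d-1}$ translates of $T(\ell',\theta)$. By (2.2) it contains $\lfloor k\ell'/(\ell+\theta)\rfloor^{d-1}$ mutually incomparable translates of $T(\ell,\theta)$. Apply Lemma 3.1, let $k\to\infty$, and take the infimum over $\ell'$. This proves (3.2), and hence positivity. Monotonicity follows from Lemma 3.1.

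Now $T(\theta,\theta)$ lies between two cubes with sides of order $\theta$. So it remains to find the order of $D(mI_\Omega)$ as $m\to\infty$.

Let $d=2$. The up-right matching theorem (Shor [21], Leighton and Shor [15], Rhee and Talagrand [19]) says, in its dual form, that for $m$ uniform points $U_i$ with independent fair signs $\epsilon_i$, the quantity $E\sup_L\sum\epsilon_iI_L(U_i)$ has exact order $m^{1/2}(\log m)^{3/4}$. Symmetrization and Poissonization alter this only by bounded factors and by terms of order $m^{1/2}$. Thus $D(mI_\Omega)$ has the same order.

For $d\ge3$ we recall the usual chaining argument. Given $L$, let $h_j$ be a member of the $2^{-j}$-net within $2^{-j}$ of its boundary, and put $V_j=[s\ge h_j-2^{-j}]\supset L$. Choose $k$ with $2^k$ of order $m^{1/d}$. Then $Z(L)\le Z(V_k)+Cm2^{-k}$. Applying (3.1) to $Z(V_0)$ and to the differences $Z(V_j)-Z(V_{j-1})$, we obtain
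$$D(mI_\Omega)\le Cm2^{-k}+C\sum_{j\le k}\{(m2^{j(d-2)})^{1/2}+2^{j(d-1)}\}\le Cm^{1-1/d}.\qquad∎$$

For $p\in(0,\infty)^d$, a *$(p,w,R)$-tile* is a translate of $\operatorname{diag}(p)^{-1}T(Rw,w)$. Such tiles partition any slab $[c<p\cdot x\le c+w]$. The map $\lambda^{1/d}\operatorname{diag}(p)/\sigma(p)$ turns intensity $\lambda$ into intensity one, so (3.2) gives, for a tile $T$,
$$1\le\frac{w\,D(\lambda I_T)}{\lambda^{1-1/d}\,\tau(\lambda^{1/d}w/\sigma(p))\,\sigma(p)\,|T|}\le(1+1/R)^{d-1}.\tag{3.3}$$
Similarly, any box $\Gamma$ can be mapped to a cube, and so
$$D(\lambda I_\Gamma)\le Cm^{1-1/d}\tau(Cm^{1/d}),\qquad m=\lambda|\Gamma|.\tag{3.4}$$

LEMMA 3.3. *For each $\epsilon>0$ there is an $\eta\in(0,1)$ with the following property. If $p\in\mathcal K$, $B$ is a cube of side $\ell$ in $\mathbb R^{d-1}$, and $A=\{y\in B,\ |p\cdot x-c|\le\eta\ell\}$, then for all $\lambda>0$*
$$D(\lambda I_A)\le\lambda^{1-1/d}\tau(\lambda^{1/d}\ell)(\sigma(p)+\epsilon)|B|.$$

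PROOF. Let $\alpha$ be small and $3\eta\le\alpha$. Suppose first that some coordinate of $p$, say $p_1$, is less than $\alpha$. The set $A$ has diameter at most $C\ell$, and its projection on $(x_2,\dots,x_d)$ lies within $C\alpha\ell$ of a hyperplane. Hence $A$ is covered by $C\alpha^{2-d}$ boxes with sides $\ell,\alpha\ell,\dots,\alpha\ell$. By (3.4), for small $\alpha$,
$$D(\lambda I_A)\le C\alpha^{1/d}\lambda^{1-1/d}\tau(\lambda^{1/d}\ell)|B|.$$
Fix $\alpha$ so that $C\alpha^{1/d}\le\epsilon$.

If all $p_i\ge\alpha$, put $w=3\eta\ell$ and cover $A$ by disjoint $(p,w,R)$-tiles from one slab. Their total volume is at most $w(\ell+C_\alpha Rw)^{d-1}$, and $w/\sigma(p)\le\ell$. Apply (3.3), choosing first $R$ large and then $\eta$ small. ∎

The next lemma rests on the familiar fact that a Lipschitz function is nearly affine at most places and scales (cf. [8]).

LEMMA 3.4. *For each $\epsilon>0$ there is a $K$ with the following property. Let $h$ be admissible and let $B_0$ be a cube of side at least $Kw$. Then $B_0$ has a partition into equal cubes $B$ of side at most $Kw$, and there are numbers $\epsilon_B\ge0$ with $\sum\epsilon_B|B|\le\epsilon|B_0|$, such that for all $\lambda>0$*
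$$D(\lambda I_{A_B})\le\lambda^{1-1/d}\tau(K\lambda^{1/d}w)(\sigma(p_B)+\epsilon_B)|B|.$$
*Here $A_B=\{y\in B,\ |s-h(y)|\le w\}$, and $p_B$ is the mean of $p_h$ over $B$.*

PROOF. Take $\eta$ from Lemma 3.3 for $\epsilon/2$, and let $b$ and $N$ be large integers. Subdivide $B_0$ repeatedly, each cube into $b^{d-1}$ equal children. The means of $p_h$ over successive generations form a bounded martingale. If $K\ge2b^{N+1}/\eta$, there are $N+1$ consecutive generations with sides between $2w/\eta$ and $2b^{N+1}w/\eta$. By orthogonality, for one of them, of side $\ell$ say, the next martingale increment has squared $L_2$ norm at most $C|B_0|/N$.

Call a cube $B$ of this generation good if $|p_{B'}-p_B|\le1/b$ for all its children $B'$. The remaining cubes have total measure at most $Cb^{d+1}|B_0|/N$.

The means of $h$ over two opposite faces of a child differ by its side times the mean of the corresponding derivative. Adding along rows of children and using the Lipschitz bound, we see that on a good cube $s-h(y)$ differs from $p_B\cdot x-c$, for some $c$, by at most $C\ell/b$. Choose $b$ so that $C/b\le\eta/2$. Since $w\le\eta\ell/2$, Lemma 3.3 applies to every good cube, with $\epsilon_B=\epsilon/2$.

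For the other cubes $A_B$ has diameter at most $C\ell$. After enlarging $K$, (3.4) gives the assertion with $\epsilon_B=C$. It remains to choose $N$ large. ∎

LEMMA 3.5. *As $\theta\to\infty$, $\tau(c\theta)/\tau(\theta)\to1$ uniformly for $c$ in compact subsets of $(0,\infty)$.*

PROOF. Only $d=2$ needs proof. Take $K$ from Lemma 3.4, and let $w=\theta/(2K)$ and $T=T(\theta,\theta)$. The admissible functions with values in $[0,\theta]$ have a $w$-net on $[0,\theta]$ whose size depends only on $K$. For the process with intensity $I_T$, $\sup_LZ(L)$ is at most the maximum over this net of
$$Z([s>h+w])+\sup_LZ(L\cap[|s-h|\le w]).$$
By Lemma 3.4 and the bound $\sigma\le1$, each of these variables has mean at most $(1+\epsilon)\theta\tau(\theta/2)$. From (3.1) and (3.2),
$$\tau(\theta)\le(1+\epsilon)\tau(\theta/2)+C_\epsilon\qquad(\theta\ge1).$$
Since $\tau$ increases to infinity, $\tau(\theta)/\tau(\theta/2)\to1$. The lemma follows by monotonicity. ∎

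We can now define
$$r_n=n^{-1/d}\tau(n^{1/d}),\qquad\rho_n=n^{-1/d}\tau\big(n^{1/d-1/(d+2)}\big).\tag{3.5}$$
By Lemma 3.2 these have the orders stated in Section 1. In particular $r_n/\rho_n$ is bounded and $n^{1/2}\rho_n\to\infty$.

**4. Bounds for the empirical measure.** In this section $\Pi$ consists of $X_1,\dots,X_N$, where $N$ is an independent Poisson variable with mean $n$, and $Z=\Pi-nP$. The total variation of $Z-nW_n$ is $|N-n|=O_P(n^{1/2})$.

LEMMA 4.1. *Suppose $f$ is bounded, $\Gamma\subset\Omega$ is a box, and $0<\gamma<1-1/d$. There are random variables $M_n$ with $\sup_nEM_n<\infty$ such that*
$$|W_n(A)|\le r_nM_n|A|^\gamma$$
*for every upper or lower subset $A$ of $\Gamma$.*

PROOF. Let $z_i$ be the distance of $x$ from the $i$th upper face of $\Gamma$, as a fraction of the side. An upper subset of measure at most $2^{-j}|\Gamma|$ lies in $H_j=[\prod z_i\le2^{-j}]$. Rounding the $z_i$ up to powers of two, we cover $H_j$ by $(j+1)^d$ boxes of measure at most $C2^{-j}$.

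The expectation $e_k$ of $\sup_LkW_k(L\cap H_j)$ is non-negative and non-decreasing in $k$. Therefore
$$\Pr[N\ge n]\,e_n\le Ee_N\le D(nfI_{H_j})+n^{1/2}P(H_j).$$
By (3.4), $e_n\le Cnr_n(j+1)^d2^{-j(1-1/d)}$.

Reflection gives the same bound with lower sets in place of $L$. Since $-W_n(L\cap H_j)=W_n(H_j\setminus L)-W_n(H_j)$, we conclude that $Y_j=\sup_L|W_n(L\cap H_j)|$ satisfies
$$EY_j\le Cr_n(j+1)^d2^{-j(1-1/d)}.$$
A constant multiple of $r_n^{-1}\sum_j2^{j\gamma}Y_j$ serves as $M_n$ for upper subsets. Lower subsets are treated in the same way. ∎

For the rest of this section $G\subset\Omega$ is a box on which $f$ is uniformly continuous and bounded away from zero. We suppose that
$$n^{-1/(d+2)}\le w_n\to0,\qquad a_n=n^{-1/d}\tau(n^{1/d}w_n).$$
By Lemma 3.2,
$$n^{-1/2}w_n^{1-d/2}=o(a_n),\qquad w_n^{1-d}=o(na_n).\tag{4.1}$$

THEOREM 4.1. *Suppose $v_n\ge w_n$ and $v_nw_n^{1-d}=o(na_n^2)$. For each upper subset $L_0$ of $G$ and each $\epsilon>0$ there is a $\delta>0$ such that, with high probability,*
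$$W_n(L)\le a_n(S_f(L_0)+\epsilon)$$
*for all upper subsets $L$ of $G$ with $|L\triangle L_0|\le\min(\delta,v_n)$.*

PROOF. For admissible $h$ with values in $[0,d]$, write $L(h)=G\cap[s>h]$ and $A_n(h)=G\cap[|s-h|\le w_n]$. We first show that if $|L(h_n)\triangle L_0|\to0$ along a sequence of values of $n$, then
$$\limsup\ (na_n)^{-1}D(nfI_{A_n(h_n)})\le S_f(L_0).\tag{4.2}$$
We may suppose that $h_n\to h_0$ uniformly. Then $L(h_0)=L_0$ almost everywhere.

For $\zeta>0$ let $g_\zeta(y)$ be the supremum of $f^{1-1/d}I_G$ on the ball of radius $\zeta$ about $(y,h_0(y))$. Apply Lemma 3.4 to $h_n$ with tolerance $\epsilon'$, taking for $\lambda$ on each cube the supremum of $nfI_G$ over $A_B$. With Lemmas 3.1 and 3.5 this gives
$$(na_n)^{-1}D(nfI_{A_n(h_n)})\le\int g_\zeta\,\sigma(\bar p_n)\,dy+C\epsilon'+o(1),$$
where $\bar p_n$ is the step function with values $p_B$.

The cubes shrink and $h_n\to h_0$, so $\bar p_n\to p_{h_0}$ weakly in $L_2$. The last integral is a continuous concave functional of the $\mathcal K$-valued function $\bar p_n$, and is therefore weakly upper semicontinuous. Now let $\epsilon'$ and $\zeta$ tend to zero. Where the graph of $h_0$ meets $\partial G$, its normal is almost everywhere that of a face, and so $\sigma(p_{h_0})=0$ there. Thus (2.3) gives (4.2).

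It follows that for some $\delta>0$ and all large $n$,
$$D(nfI_{A_n(h)})\le na_n(S_f(L_0)+\epsilon/2)\quad\text{whenever }|L(h)\triangle L_0|\le2\delta.$$
The boundary of each $L$ in the theorem is within $w_n$ of a member $h$ of the $w_n$-net with $|L(h)\triangle L_0|\le\min(2\delta,Cv_n)$. For this $h$, $Z(L)-Z(L_0)$ is at most
$$Y_h=Z(L(h+w_n))-Z(L_0)+\sup_{L'}Z(L'\cap A_n(h)).$$
The mean of $Y_h$ is $D(nfI_{A_n(h)})$. By (3.1), with $v=Cnv_n$,
$$E\max_h(Y_h-EY_h)_+\le C(nv_nw_n^{1-d})^{1/2}+Cw_n^{1-d}=o(na_n).$$
Finally, $Z(L_0)$ and $|N-n|$ are $O_P(n^{1/2})=o_P(na_n)$. ∎

The next theorem is a converse. It says that the tension can be realized by a very small change in any isotone Lipschitz function.

THEOREM 4.2. *Let $\mathcal G_b$ be the class of isotone functions on $G$ whose absolute value and Lipschitz constant are at most $b$. For each $\epsilon>0$ there is a $K$ such that, with high probability, to every $\varphi\in\mathcal G_b$ there corresponds an isotone $\varphi^*$ with*
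$$\varphi\le\varphi^*\le\varphi+Kw_n,\qquad\int_G\varphi^*\,dW_n\ge a_n(\Phi(\varphi)-\epsilon).$$

PROOF. Write $w=w_n$. Let $\alpha$ be small, and let $R$ be large in terms of $\alpha$ and $b$. Extend $\varphi$ to $\mathbb R^d$ by composing it with the nearest point projection on $\overline G$. Let $\tilde\varphi$ be the convolution of the extension with a smooth, even, compactly supported probability kernel $k$, scaled to width $R^3w$. Then $\tilde\varphi$ is isotone and $|\tilde\varphi-\varphi|\le CR^3w$. By concavity of $\sigma$ and Jensen's inequality, $\Phi(\tilde\varphi)\ge\Phi(\varphi)-o(1)$ uniformly in $\varphi$.

We first check, by a Fourier argument like that of [2], that
$$\sup_\varphi\Big|\int_G\tilde\varphi\,dW_n\Big|=o_P(a_n).\tag{4.3}$$
After multiplication by a fixed cutoff equal to one near $\overline\Omega$, the extended functions are bounded in the Sobolev space $H^1$. The Fourier transform of $I_GW_n$ has second moment at most $1/n$ at each frequency. By the Plancherel and Schwarz relations, the supremum in (4.3) therefore has second moment at most
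$$Cn^{-1}\int|\hat k(R^3w\xi)|^2(1+|\xi|^2)^{-1}d\xi .$$
This is $O(n^{-1}w^{2-d})$ if $d\ge3$ and $O(n^{-1}\log n)$ if $d=2$. In both cases it is $o(a_n^2)$.

Next consider the cubes $Q\subset G$ of a grid of mesh $R^2w$. Put
$$\eta_Q(x)=\min\{1,\operatorname{dist}(x,Q^c)/(Rw)\}.$$
Let $\mathcal P$ be the finite set of vectors in $[\alpha,b]^d$ whose coordinates are multiples of $1/R$. For each $Q$ and each $p\in\mathcal P$ we construct a random function $\chi_{Q,p}$.

In each slab $H_j=[jw<p\cdot x\le(j+1)w]$ place a periodic array of mutually incomparable $(p,w,R)$-tiles. By (2.2) the array may be taken to fill a fraction $(1+1/R)^{1-d}$ of the slab. Keep the tiles which lie in $[\eta_Q=1]$. Together they have volume at least $(1-C_\alpha/R)|Q|$. For each such tile $T$, let $L_T$ be an upper set, generated by points of $\Pi$ in $T$, which maximizes $Z(L\cap T)$. Let $V_j$ be the union of the $L_T$ with $T\subset H_j$, and define
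$$\chi_{Q,p}(x)=jw+wI_{V_j}(x)-p\cdot x\qquad(x\in H_j).$$
Then $|\chi_{Q,p}|\le w$, and $p\cdot x+\chi_{Q,p}(x)$ is isotone. By incomparability, $V_j\cap T=L_T\cap T$ for $T\subset H_j$.

The variable $Y_{Q,p}=\int\eta_Q\chi_{Q,p}\,dZ$ is thus the sum of three terms. The first is $w\sum_TZ(L_T\cap T)$. The second is the integral of a non-random function over the tiles. The third is an integral off the tiles, whose integrand depends only on the points in the tiles. The last two have mean zero, and each of the three has variance at most $Cw^2n|Q|$. By (3.3) and Lemma 3.5,
$$EY_{Q,p}\ge na_n\big(\inf_Qf\big)^{1-1/d}\sigma(p)\,|Q|\,(1-C_\alpha/R-o(1)).\tag{4.4}$$
By (4.1),
$$E\sum_{Q,p}|Y_{Q,p}-EY_{Q,p}|\le C_Rn^{1/2}w^{1-d/2}=o(na_n).\tag{4.5}$$

Now let $\varphi$ be given. On each $Q$ the gradient of $\tilde\varphi$ varies by at most $C/R$. Discard $Q$ if some partial derivative falls below $2\alpha$ on it; in that case $\sigma(\nabla\tilde\varphi)\le C\alpha^{1/d}$ on $Q$. For each remaining $Q$ choose $p=p(Q)\in\mathcal P$ with $1/R\le\partial_i\tilde\varphi-p_i\le C/R$ on $Q$ for every $i$. Put
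$$\varphi^*=\tilde\varphi+\sum_Q\eta_Q\chi_{Q,p(Q)}+K'w,$$
where the constant $K'$ is large enough to make $\varphi^*\ge\varphi$.

If $x\le x'$ lie in $\overline Q$, then
$$(\eta_Q\chi_{Q,p})(x')-(\eta_Q\chi_{Q,p})(x)\ge-\sum_i(p_i+1/R)(x_i'-x_i).$$
So $\varphi^*$ is isotone on each $\overline Q$. The corrections vanish on the faces of the cubes, and by following the segment between two comparable points we see that $\varphi^*$ is isotone on $G$.

From (4.3), (4.4), (4.5) and the comparison of $Z$ with $nW_n$,
$$a_n^{-1}\int_G\varphi^*\,dW_n\ge\Phi(\varphi)-C\alpha^{1/d}-C_\alpha/R-o_P(1)$$
uniformly in $\varphi$. Choose first $\alpha$ and then $R$. ∎

**5. Lipschitz densities.** Put $L_t=[f>t]$ and
$$\mathcal E_n(t)=(P_n-t\mu)(\hat L_t)-(P_n-t\mu)(L_t).$$
By (2.1), $\mathcal E_n(t)\ge0$. Also
$$\mathcal E_n(t)=W_n(\hat L_t)-W_n(L_t)-\int_{\hat L_t\triangle L_t}|f-t|\,d\mu.\tag{5.1}$$

LEMMA 5.1. *Suppose $f$ is bounded and isotone. There are random variables $\Delta_n=O_P(\rho_n)$ such that for all $t$*
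$$\mathcal E_n(t)+\int_{\hat L_t\triangle L_t}|f-t|\,d\mu\le\Delta_n.$$
*Moreover $\int|\hat f_n-f|\,d\mu=O_P(\rho_n^{1/2})$.*

PROOF. Take $\Delta_n=2r_nM_n$, with $M_n$ from Lemma 4.1 for $\Gamma=\Omega$. Integration over $0<t<\sup f$ gives $\int(f-\hat f_n)_+^2\,d\mu\le2\Delta_n\sup f$. Since both functions are densities, $\int|\hat f_n-f|\,d\mu=2\int(f-\hat f_n)_+\,d\mu$. ∎

For Lipschitz $f$ define a vector field $J$ by
$$J_i=\frac{f^{1-1/d}\,\sigma(\nabla f)}{d\,\partial_if}$$
where all the partial derivatives of $f$ are positive, and by $J=0$ elsewhere.

THEOREM 5.1. *Suppose the isotone density $f$ is Lipschitz and bounded away from zero on $\Omega$. Let $\Psi$ be the class of functions $\psi$ such that $f+\psi$ and $f-\psi$ are both isotone. Then, in probability,*
$$\sup_{\psi\in\Psi}\Big|\frac1{\rho_n}\int\psi\,(\hat f_n-f)\,d\mu-\int J\cdot\nabla\psi\,d\mu\Big|\to0\tag{5.2}$$
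*and*
$$\frac1{n\rho_n}\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f(X_i)}\to\int\Big(\frac{\partial_1f\cdots\partial_df}{f}\Big)^{1/d}d\mu.\tag{5.3}$$

PROOF. We use Section 4 with $G=\Omega$, $w_n=n^{-1/(d+2)}$ and $v_n=(\rho_n\log n)^{1/2}$. Then $a_n=\rho_n$ and $w_n^2=o(\rho_n)$. The ratio $v_nw_n^{1-d}/(n\rho_n^2)$ has order $(\log n)^{-5/8}$ if $d=2$, and order $n^{3/(2d)-3/(d+2)}(\log n)^{1/2}$ if $d\ge3$. Hence Theorem 4.1 applies.

Write $\Lambda_n(\varphi)=\rho_n^{-1}\int\varphi(\hat f_n-f)\,d\mu$. We shall show that this linear functional asymptotically lies above the concave functional $\Phi$ and touches it at $f$.

With $\varphi^*$ as in Theorem 4.2, Lemma 2.1 gives
$$\rho_n\Lambda_n(\varphi)\ge\int\varphi^*\,dW_n-Kw_n\int|\hat f_n-f|\,d\mu.$$
The last term is $o_P(\rho_n)$ by Lemma 5.1. Thus, for each $b$,
$$\Lambda_n(\varphi)\ge\Phi(\varphi)-o_P(1)\quad\text{uniformly on }\mathcal G_b.\tag{5.4}$$

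For almost every $t$ the distribution function of $f$ under $\mu$ is differentiable at $t$, so that $\mu[|f-t|\le z]\le C_tz$ for all $z>0$. For such $t$, Lemma 5.1 gives $|\hat L_t\triangle L_t|=O_P(\rho_n^{1/2})$, which is at most $v_n$ with high probability. From (5.1) and Theorem 4.1,
$$\mathcal E_n(t)/\rho_n\le S_f(L_t)+o_P(1)\quad\text{for almost every }t.\tag{5.5}$$
Since $\mathcal E_n(t)\le\Delta_n$, we may integrate (5.5) over a bounded interval, using bounded convergence on the events $[\Delta_n\le M\rho_n]$.

By (2.1), $(\hat P_n-P_n)(L_t)\le\mathcal E_n(t)$. Therefore
$$\rho_n\Lambda_n(f)\le\int f\,dW_n+\int_0^{\sup f}\mathcal E_n(t)\,dt.$$
The first term is $O_P(n^{-1/2})$, and $\int S_f(L_t)\,dt=\Phi(f)$ by the coarea formula. So
$$\Lambda_n(f)\le\Phi(f)+o_P(1).\tag{5.6}$$

Every $\psi\in\Psi$ is Lipschitz, with $|\partial_i\psi|\le\partial_if$, and we may suppose that $\psi$ vanishes at a fixed point. For $0<\epsilon<\frac12$ the functions $f\pm\epsilon\psi$ then lie in a single class $\mathcal G_b$, and uniformly in $\psi$
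$$\Phi(f\pm\epsilon\psi)=\Phi(f)\pm\epsilon\int J\cdot\nabla\psi\,d\mu+O(\epsilon^2).$$
Apply (5.4) to these functions and subtract (5.6). The supremum in (5.2) is seen to be at most $C\epsilon+o_P(1)/\epsilon$. This proves (5.2).

The right side of (5.3) is $\Phi(\log f)$. Apply Theorem 4.2 to $\varphi=\log f$, and compare $\hat f_n$ with $g=\exp\varphi^*$ in the criterion $P_n\log g-\int g\,d\mu$. Writing $\chi=\varphi^*-\varphi$, we obtain
$$P_n\log(\hat f_n/f)\ge\int\chi\,dW_n-\int(e^\chi-1-\chi)f\,d\mu\ge\rho_n(\Phi(\log f)-\epsilon-o_P(1)),$$
because $\int\varphi\,dW_n=O_P(n^{-1/2})$ and $w_n^2=o(\rho_n)$.

For the opposite inequality, note that since $\hat f_n$ and $f$ have the same integral,
$$P_n\log(\hat f_n/f)=\int_0^\infty\mathcal E_n(t)\,t^{-1}dt.$$
If $t<\frac12\inf f$, then $\mathcal E_n(t)\le t|\Omega\setminus\hat L_t|\le Ct\Delta_n$. So $\mathcal E_n(t)/t\le C\Delta_n$ for all $t>0$, and (5.5) may be integrated against $dt/t$ up to $2\sup f$. For larger $t$, Lemma 4.1 gives
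$$\mathcal E_n(t)\le\sup_{v\ge0}(r_nM_nv^\gamma-tv/2)\le C(r_nM_n)^{1/(1-\gamma)}t^{-\gamma/(1-\gamma)},$$
and these values of $t$ contribute $o_P(\rho_n)$. Since $\int S_f(L_t)\,t^{-1}dt=\Phi(\log f)$, the proof is complete. ∎

Let $F$ and $\hat F_n$ be the distribution functions of $f$ and $\hat f_n$.

COROLLARY 5.1. *Suppose in addition that the partial derivatives of $f$ are bounded away from zero. Then (5.2) holds over all $\psi$ with Lipschitz constant at most one. Moreover $(\hat F_n-F)/\rho_n$ converges in probability, in $L_1(\Omega)$, to the strictly negative function*
$$x\mapsto-\sum_{i=1}^d\int_{\{z\in\Omega:\ z\le x,\ z_i=x_i\}}J_i\,d\mathcal H^{d-1}.$$
*In particular $n^{1/2}\sup|\hat F_n-F|\to\infty$ in probability.*

PROOF. A fixed multiple of each such $\psi$ lies in $\Psi$. For the second assertion take $\psi(z)=\int_{[x\ge z]}g(x)\,dx$, with $g$ ranging over all measurable functions on $\Omega$ bounded by one, and use Fubini's theorem. ∎

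Thus Marshall's inequality fails for $d\ge2$, even if a constant factor is allowed.

REMARK 5.1. Under the hypotheses of Corollary 5.1 and for $d\ge3$, the leading term can be removed without knowing $c_d$. The function
$$\tilde f_n=(2^{1/d}\hat f_n-\hat f_{\lfloor n/2\rfloor})/(2^{1/d}-1)$$
satisfies $\int\psi(\tilde f_n-f)\,d\mu=o_P(n^{-1/d})$ uniformly over the same $\psi$. It need not be isotone or non-negative.

**6. Densities which are constant on a box.** We now treat Example 1.2.

THEOREM 6.1. (a) *There is an integrable isotone function $u$ on $\Omega$, unique up to null sets, such that*
$$\int_Lu\,d\mu\ge S(L)\quad(L\in\mathcal L),\qquad\text{with equality for }L=[u>t]\text{ and almost every }t.\tag{6.1}$$

(b) *Suppose $f$ is a bounded isotone density, $\beta>0$, and $[f=\beta]$ is a box $G$ up to a null set. Let $\Xi$ be the coordinatewise increasing affine map of $G$ onto $\Omega$. Then on $G$*
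$$\frac{\hat f_n-\beta}{r_n}\ \longrightarrow\ \beta\,P(G)^{-1/d}\;u\circ\Xi$$
*in probability, in $L_q(G)$ for $1\le q<d$ and at each point of continuity of the limit.*

PROOF. Suppose $u$ and $u'$ both satisfy (6.1). For almost every $t$,
$$\int(u-t)_+\,d\mu=S([u>t])-t\mu[u>t]\le\int_{[u>t]}(u'-t)\,d\mu\le\int(u'-t)_+\,d\mu.$$
By symmetry equality holds throughout. Hence $[u'>t]\subset[u>t]\subset[u'\ge t]$ up to null sets, and $u=u'$ almost everywhere.

A diagonal map of determinant $V$ multiplies $\sigma(\nu)\,d\mathcal H^{d-1}$ by $V^{1-1/d}$. So $u$ solves (6.1) if and only if $\beta P(G)^{-1/d}u\circ\Xi$ solves the same problem on $G$ with $S_f$ in place of $S$. It suffices to show that $u_n=(\hat f_n-\beta)/r_n$ converges on $G$ to a solution of the latter problem. The choice $f\equiv1$ then gives existence in (a).

Let $G^-$ and $G^+$ be the lower and upper subsets of $\Omega$ generated by $G$. They are boxes. We have $f=\beta$ on $G$, while almost everywhere $f<\beta$ on $G^-\setminus G$ and $f>\beta$ on $G^+\setminus G$. Apart from a null set, which almost surely contains no observation, each of these two differences is a finite union of boxes. Choose $\gamma$ with $q<1/(1-\gamma)<d$, and let $M_n$ serve in Lemma 4.1 for all the boxes just mentioned.

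Put $U_t=[u_n>t]\subset\Omega$. By Lemma 2.1,
$$(\hat P_n-P_n)(U_t\cap G^-)\le0,\qquad(\hat P_n-P_n)(V\setminus U_t)\ge0\quad(V\in\mathcal L).\tag{6.2}$$
We draw three conclusions from (6.2).

First, let $t\ge0$ and $A=U_t\cap G^-$. Then
$$r_n\int_G(u_n-t)_+\,d\mu\le\int_A(\hat f_n-f-r_nt)\,d\mu\le W_n(A)-r_nt|A|.$$
The same argument with $A=G^+\setminus U_{-t}$ applies to $-u_n$. Hence
$$\int_G(|u_n|-t)_+\,d\mu\le2\sup_{0\le v\le1}(M_nv^\gamma-tv)\le2\min\big\{M_n,\ M_n^{1/(1-\gamma)}t^{-\gamma/(1-\gamma)}\big\}.\tag{6.3}$$
So the norm of $u_n$ in $L_{q'}(G)$, for some $q'>q$, is bounded in terms of $M_n$.

Second, for each $t_0>0$,
$$\sup_{t\ge-t_0}(\hat P_n-P_n)(G\cap U_t)\le o_P(r_n).\tag{6.4}$$
To see this, let $A=U_t\cap(G^-\setminus G)$. By Lemma 5.1, $|A|\to0$ in probability, uniformly for $t\ge-t_0$. On $A$ we have $\hat f_n-f\ge-r_nt_0$. Also $A$ meets each box in an upper subset, so that $W_n(A)=o_P(r_n)$ by Lemma 4.1. Thus $(\hat P_n-P_n)(A)\ge-o_P(r_n)$, and (6.4) follows from (6.2).

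Third, uniformly over the upper subsets $L$ of $G$,
$$(\hat P_n-P_n)(L)\ge-o_P(r_n).\tag{6.5}$$
Let $V\subset G^+$ be the upper set generated by $L$. Fix $t>0$ and put $A=V\setminus(G\cup U_t)$. By (6.2),
$$(\hat P_n-P_n)(L)\ge(\hat P_n-P_n)(L\cap U_t)-(\hat P_n-P_n)(A).$$
On $L\cap U_t$ we have $\hat f_n\ge f$, and this set has measure at most $2M_n/t$ by (6.3). The first term on the right is therefore at least $-r_nM_n(2M_n/t)^\gamma$. On $A$ we have $\hat f_n-f\le r_nt$. In each box $\Gamma$ of $G^+\setminus G$, the set $A$ is the difference of the lower subsets $\Gamma\setminus U_t$ and $\Gamma\setminus(U_t\cup V)$, whose measures tend to zero in probability. So $(\hat P_n-P_n)(A)\le o_P(r_n)$. Taking $t$ large proves (6.5).

We now apply Section 4 with $v_n=1$. By Lemmas 3.2 and 3.5 we can let $w_n\to0$ so slowly that $a_n/r_n\to1$ and $w_n^{1-d}=o(na_n^2)$. Give the upper subsets of $G$ the distance $|L\triangle L'|$, and fix a countable base of open sets $\mathcal V$. Consider all pairs $(\mathcal V,c)$, with $c$ rational, such that with high probability $W_n\le cr_n$ on $\mathcal V$.

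Any subsequence of sample sizes has a further subsequence along which, with probability one:

(i) each of these countably many bounds holds eventually;

(ii) the conclusion of Theorem 4.2 holds eventually, for all integers $b$ and $1/\epsilon$;

(iii) (6.4), for all integers $t_0$, and (6.5) hold with $o$ in place of $o_P$.

Fix such an outcome. By (i) and Theorem 4.1,
$$|L_n\triangle L|\to0\quad\text{implies}\quad\limsup W_n(L_n)/r_n\le S_f(L)\tag{6.6}$$
for all upper subsets $L_n$ and $L$ of $G$.

Consider any further subsequence on which $M_n$ is bounded. The $u_n$ are isotone and bounded in $L_{q'}(G)$, hence locally bounded. By Helly's selection principle we may suppose that they converge, almost everywhere and in $L_q(G)$, to an isotone function $\bar u$.

If $\mu[\bar u=t]=0$, then $G\cap U_t\to[\bar u>t]$. From (6.4) and (6.6),
$$\int_{[\bar u>t]}\bar u\,d\mu\le S_f([\bar u>t]).$$
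On the other hand, let $\varphi\ge0$ be isotone and Lipschitz on $G$. Integrating (6.5) over the level sets of $\varphi^*$ gives
$$\int_G\varphi u_n\,d\mu\ge r_n^{-1}\int_G\varphi^*\,dW_n-Kw_n\int_G|u_n|\,d\mu-o(1).$$
Hence $\int_G\varphi\bar u\,d\mu\ge\Phi(\varphi)$. If $L$ has boundary $h$, take $\varphi=\min\{1,(s-h)_+/\delta\}$ and let $\delta\to0$. By (2.3) and Fatou's lemma, $\int_L\bar u\,d\mu\ge S_f(L)$. Thus $\bar u$ solves the problem on $G$.

Since $EM_n$ is bounded, subsequences on which $M_n$ is bounded exist with probability one. So a solution exists, and by uniqueness it is not random. We have shown that, for each $M$,
$$\|u_n-\bar u\|_q\,I_{[M_n\le M]}\to0$$
with probability one along the chosen subsequence. As $\Pr[M_n>M]\le C/M$, convergence in probability follows. For isotone functions, convergence in $L_1(G)$ implies convergence at the points of continuity of the limit. ∎

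The function $u$ is not zero, because $S$ is not. By (6.1), $[u>t]$ maximizes $S(L)-t\mu(L)$ for almost every $t$. So $u$ is obtained from the set function $S$ just as $\hat f_n$ is obtained from $P_n$ in (2.1).

COROLLARY 6.1. *If $d=2$, then $u$ is given by (1.1). Moreover, if $\delta_n=E\sup_{L\in\mathcal L}W_n(L)$ for a uniform sample, then*
$$r_n\sim\delta_n,\qquad\rho_n\sim n^{-1/4}\delta_{\lfloor\sqrt n\rfloor}.$$

PROOF. Put $q_i=x_i(1-x_i)$, $A_1=\frac12(q_1/q_2)^{1/2}$ and $A_2=\frac12(q_2/q_1)^{1/2}$. The function (1.1) equals $-\partial_1A_1-\partial_2A_2$. Both terms are integrable, and $A_i$ vanishes at $x_i=0$ and $x_i=1$. Integrating each term in its own variable, we find
$$\int_Lu\,d\mu=\int_{\Omega\cap\partial L}(A_1\nu_1+A_2\nu_2)\,d\mathcal H^1\ge S(L),$$
since $4A_1A_2=1$. Equality holds if $A_1\nu_1=A_2\nu_2$. Now
$$q_1\partial_1u=q_2\partial_2u=\frac{x_1x_2+(1-x_1)(1-x_2)}{4(q_1q_2)^{1/2}}>0.$$
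So $u$ is isotone and equality holds on its level sets. This verifies (6.1).

For a uniform sample, (2.1) gives $\sup_LW_n(L)=\int(\hat f_n-1)_+\,d\mu$. Divided by $r_n$, this tends in probability to $\int u_+\,d\mu=S([x_1+x_2>1])=1$. Changing one observation alters the supremum by at most $1/n$, so its variance is at most $1/n=o(r_n^2)$. Hence $\delta_n\sim r_n$. The statement about $\rho_n$ follows from (3.5) and Lemma 3.5. ∎

The next corollary is the exact form, for densities with a fixed number of pieces, of the rate $(k/n)^{2/d}$ found for regression in [12].

COROLLARY 6.2. *Let $d\ge3$. Suppose the isotone density $f$ takes distinct positive values on boxes $G_1,\dots,G_k$ which partition $\Omega$ up to a null set. Then, in probability,*
$$n^{2/d}\int\frac{(\hat f_n-f)^2}{f}\,d\mu\to c_d^2\int u^2\,d\mu\ \sum_{j=1}^kP(G_j)^{1-2/d}.$$
*If $f\equiv1$, then also*
$$n^{2/d-1}\sum_{i=1}^n\log\hat f_n(X_i)\to\tfrac12c_d^2\int u^2\,d\mu.$$

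PROOF. The first assertion is Theorem 6.1 with $q=2$. For the second, Lemma 2.1 shows that $P_n$ and $\hat P_n$ agree on each set where $\hat f_n$ takes a given value. Hence
$$P_n\log\hat f_n=\int g(\hat f_n-1)\,d\mu,\qquad g(z)=(1+z)\log(1+z)-z.$$
We have $0\le g(z)\le z^2$, and $g(z)\sim z^2/2$ as $z\to0$. The result follows from the convergence of $(\hat f_n-1)/r_n$ in $L_2$. ∎

**7. On what remains to be determined.** We have not evaluated $c_d$, and we have no closed form for $u$ when $d\ge3$. For $d=2$ we have not decided whether $\tau(\theta)/(\log\theta)^{3/4}$ converges. Our theorems do not depend on this, since they are normalized by $\tau$ itself. Finally, Theorem 5.1 concerns integrals of the error. It makes no assertion about $\hat f_n(x)$ at a single point where $f$ is strictly increasing.
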